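\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tabularx}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage[noabbrev]{cleveref}

\newcommand{\FW}{\mathbb{FW}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Snop}{\mathbb{S}_{+}^{n+1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\td}{td}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\Crefname{thm}{Theorem}{Theorems}
\Crefname{prop}{Proposition}{Propositions}
\Crefname{cor}{Corollary}{Corollaries}
\Crefname{lem}{Lemma}{Lemmas}
\Crefname{remark}{Remark}{Remarks}
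\Crefname{assumption}{Assumption}{Assumptions}

\begin{document}

\title{Exact Width Thresholds for Partial Facial Reduction\\ of Binary Programs with Dense Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial facial reduction searches for exposing matrices of small factor width,
and a single dense equation is known to defeat it. Equations that are stated
in a binary program can, however, be imposed without any search. We determine
how wide the search must be to remove the degeneracy that remains afterwards.

Suppose that the quadratic constraints have treewidth $w$ and that there are
$m$ linear equations of arbitrary density. We prove that squares of affine
forms in $(w+1)(m+1)$ variables reproduce every remaining step of full facial
reduction. For equations arranged in nested layers of $m_1,\ldots,m_t$ rows per
block, the bound is $(w+1)\prod_i(m_i+1)$, whatever the number of blocks. The
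same number governs a positive semidefinite completion theorem with prescribed
kernel.

All of these bounds are attained. We construct $m$ equations, of which only
consecutive ones share variables, whose relaxation forces all variables to be
equal although a search of width $m$ finds nothing. It follows that, for
linearly constrained programs, a class of equation graphs admits a uniform
width if and only if it has bounded treedepth.
\end{abstract}

\section{Introduction}

Facial reduction (FR) restores Slater's condition in a semidefinite program
(SDP) by passing to the smallest face of the positive semidefinite (PSD) cone
that contains the feasible set
\cite{borwein1981regularizing,drusvyatskiy2017many}. Partial FR, due to
Permenter and Parrilo \cite{permenter2018partial}, admits only exposing
matrices from a smaller cone, typically the matrices of factor width at most
$k$ \cite{boman2005factor}. It may therefore stop too early. For relaxations of
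binary programs, Hu and Xu \cite{hu2026face} described the faces reached at
width two, and they showed that no width $k\leq n$ detects the equation
$x_1+\cdots+x_n=1$.

In that example the undetected equation is part of the input. Once it is
imposed, as in affine FR \cite{hu2023affine}, the relaxation is strictly
feasible. In general, stated equations also have consequences that are not
stated. For instance, the equation $x_1+\cdots+x_{n-1}=(n-1)x_n$ and the
identities $x_i^2=x_i$ give
\[
0=\sum_{i<n}x_i^2-(n-1)x_n^2=\sum_{i<n}(x_i-x_n)^2,
\]
so all variables are equal. The equation is dense, but modulo the equation the
certificate has width two. This suggests the question studied here. After the
stated equations have been imposed, what width is needed to reach the minimal
face, and which feature of the equations determines it?

We count the binary variables in each square, leaving the constant term free,
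and call the least sufficient number the \emph{reduction width}. Our first
result shows that it can be bounded with no reference to density. If the graph
of the quadratic constraints has treewidth $w$, then $m$ arbitrary equations
require width at most $(w+1)(m+1)$. More generally, independent blocks do not
increase our bound, and each layer of $r$ linking equations multiplies it by
$r+1$. At this width, partial FR has the same exposing forms as full FR at
every step. In particular, the minimal face is cut out by the stated equations
together with equations in boundedly many variables.

Our second result shows that these bounds are exact. We construct $m$ equations
in $2m(m+1)$ variables, with only consecutive equations sharing variables, that
require width $m+1$. A path of equations is thus as hard as an arbitrary system
with the same number of rows. The obstruction is of a different kind from the
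one in \cite{hu2026face}. The missed relations are simply $x_i=x_j$, so their
support is not the difficulty. Instead, a sparse certificate would need
coefficients larger than the exposing form can accommodate.

Together the two results give the values in \Cref{tab:widths}. They also give a
dichotomy. Join two equations when they share a variable. For linearly
constrained programs, the reduction width is bounded over a class of such
graphs exactly when the class has bounded treedepth.

\begin{table}[ht]
\centering
\caption{Exact worst-case reduction widths. Except in the first row, the only
quadratic constraints are the identities $x_i^2=x_i$ and the squared equations.}
\label{tab:widths}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}Xl@{}}
\hline
\textbf{Constraints} & \textbf{Width}\\
\hline
$m\geq1$ equations and quadratic constraints of treewidth $w$ & $(w+1)(m+1)$\\
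Any number of blocks with $s\geq1$ equations each, and $r\geq1$ linking equations & $(s+1)(r+1)$\\
Equation graph of treedepth $t\geq1$ & $2^t$\\
Equation graph a path on $m\geq1$ vertices & $m+1$\\
Equations of rank $m$ in $n$ variables, $1\leq m\leq n-2$ & $\min\{m+1,\,n-m\}$\\
\hline
\end{tabularx}
\end{table}

The classical source of sparse certificates is chordal decomposition and
completion \cite{agler1988positive,grone1984positive,vandenberghe2015chordal}.
It applies when the equations are themselves sparse, and one dense equation
makes its bound trivial. Tang and Toh \cite{tang2024exploring} handle a dense
part of rank $\ell$ by introducing partial sums as new variables, which raises
the treewidth by at most $3\ell$. Our results show that in the original
variables the cost is multiplicative. For one equation and no quadratic
constraints, our upper bound is close to the polygon condition for kernel
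vectors of correlation matrices \cite{delorme1993combinatorial}. Hu, Smith, and
Xu \cite{hu2026polyhedral} retain the face equations in the original
coordinates, as we do, and compare factor-width searches with linear programs.
They do not determine when either reaches the minimal face. Hu
\cite{hu2026sharp} found the worst-case \emph{number} of full FR steps for
linearly constrained programs, and we borrow his use of polynomial evaluation
to control the exposing cone. Finally, our layered systems extend the tree-fold
matrices of integer programming \cite{chen2018covering}, where the product
$\prod_i(m_i+1)$ appears in bounds on Graver bases \cite{eisenbrand2018faster}.

\paragraph{Organization.}
\Cref{sec:prelim} defines the relaxations, the reduction width, and the block
structures. \Cref{sec:upper} proves the upper bound and the completion theorem.
\Cref{sec:path} constructs and analyzes the path of equations.
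\Cref{sec:exact} derives the exact worst-case widths and the treedepth
dichotomy.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\mathbb S^p$ for the symmetric $p\times p$ matrices with the trace
inner product and $\mathbb S^p_+$ for the PSD cone. Coordinates of $\R^n$ are
$x_1,\ldots,x_n$, and $\R^{n+1}$ has the additional homogenizing coordinate
$x_0$. We identify $\R^n$ with the hyperplane $x_0=0$. The all-ones vector is
$\one$, and $\one_B$ is the indicator vector of a set $B$.

A symmetric matrix $W$ defines the quadratic form $q_W(x):=x^TWx$. For a
quadratic form $q$ on a subspace, $\nu(q)$ is the largest dimension of a
subspace on which $q$ is negative definite. If $q\geq0$, its zero set is a
subspace, denoted by $\ker(q)$. We put $q_\varepsilon:=q+\varepsilon\|x\|^2$.
On any fixed subspace, $q_\varepsilon$ is nondegenerate for all but finitely
many $\varepsilon$.

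For a graph $G$ whose vertices are coordinates, $\Q(G)$ is the span of the
forms $x_i^2$ for vertices $i$ and $x_ix_j$ for edges $ij$. If $G$ has vertex
set $\{1,\ldots,n\}$, then $\widehat G$ is obtained by adding a vertex $0$
adjacent to all others.

\subsection{SDP relaxations with linear equations}
A \emph{system} is a pair $(A,G)$, where $A\in\R^{m\times n}$ and $G$ is a graph
on $\{1,\ldots,n\}$. Let $b\in\R^m$, and let $P$ be a nonempty set of binary
solutions of $Ax=b$. Write $u_j^T$ for the $j$th row of $(-b\ \ A)$ and set
\[
S_0:=\{x\in\R^{n+1}\mid u_j^Tx=0,\ j=1,\ldots,m\}.
\]

\begin{assumption}[Relaxations over a system]\label{ass:relaxation}
The relaxation is $L\cap\Snop$, where the affine subspace $L$ contains the lift
$\binom1x\binom1x^T$ of every $x\in P$ and is defined by
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the normalization $Y_{00}=1$ and the arrow constraints $Y_{ii}=Y_{0i}$,
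$i=1,\ldots,n$;
\item the squared equations $\langle u_ju_j^T,Y\rangle=0$, $j=1,\ldots,m$;
\item any further linear equations in the diagonal entries of $Y$ and the
entries indexed by edges of $\widehat G$.
\end{enumerate}
\end{assumption}

We call $L$ a \emph{relaxation over $(A,G)$}. The graph $G$ records the products
$x_ix_j$ that occur in quadratic constraints, so it is edgeless for a linearly
constrained program. All results below are unchanged if (ii) is replaced by the
equations $Yu_j=0$, because in both cases the constraint forms vanish on $S_0$.

\subsection{Partial facial reduction modulo known equations}
Each face of $\Snop$ has the form $F(S):=\{Y\succeq0\mid\range(Y)\subseteq S\}$
for a subspace $S$. By (ii), the feasible set lies in $F(S_0)$. Suppose that
$S\subseteq S_0$ and that $F(S)$ contains the feasible set. The cone of
\emph{exposing forms} on $S$ is
\[
\E(S):=\{q_W|_S\mid W\in L^\perp,\ q_W\geq0\text{ on }S\}.
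\]
Here $L^\perp:=\operatorname{span}(L)^\perp$ consists of the combinations of
constraint matrices whose right-hand sides combine to zero. If $q\in\E(S)$,
then $F(\ker(q))$ again contains the feasible set. Moreover, $F(S)$ is the
minimal face if and only if $\E(S)=\{0\}$
\cite{borwein1981regularizing,drusvyatskiy2017many}. By \Cref{ass:relaxation},
\begin{equation}\label{eq:pattern}
\text{every member of $\E(S)$ is the restriction of a form in $\Q(\widehat G)$.}
\end{equation}

A linear form is \emph{$k$-sparse} if at most $k$ of its coefficients on
$x_1,\ldots,x_n$ are nonzero. For a subspace $S$, let $\Sigma_k(S)$ be the cone
of quadratic forms on $S$ that agree on $S$ with a sum of squares of $k$-sparse
linear forms. Since $x_0$ is not counted, the factor-width cones satisfy
\[
\FW_k^{n+1}\subseteq\Sigma_k(\R^{n+1})\subseteq\FW_{k+1}^{n+1}.
\]
This convention makes sparsity invariant under the substitution
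$x_i\mapsto x_0-x_i$.

\emph{Width-$k$ partial FR} starts from $S=S_0$. While
$\E(S)\cap\Sigma_k(S)\neq\{0\}$, it takes $q$ in the relative interior of this
cone and replaces $S$ by $\ker(q)$. All such $q$ have the same kernel.
\emph{Full FR} is the same procedure with the cone $\E(S)$. The \emph{reduction
width} $\kappa(L)$ is the least $k\geq0$ for which width-$k$ partial FR ends at
the minimal face.

\begin{remark}[Independence of the basis]\label{rem:basis}
Partial FR in reduced coordinates depends on the basis chosen for $S$
\cite{hu2026face}. The procedure above involves no basis. It amounts to
appending the equations $\range(Y)\subseteq S$ to $L$ and searching in the
original coordinates, as in \cite[Section~4]{hu2026polyhedral}. Suppose that
every reduced coordinate is a multiple of an original one, as happens for
variable elimination and for bases with disjoint supports. Then the reduced
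factor-width-$k$ cone lies in $\Sigma_k(S)$, so our lower bounds apply to those
implementations as well.
\end{remark}

\begin{lem}\label{lem:closed}
The cone $\Sigma_k(S)$ is closed.
\end{lem}
\begin{proof}
Fix $I\subseteq\{1,\ldots,n\}$ with $|I|\leq k$. The restrictions to $S$ of the
linear forms supported on $I\cup\{0\}$ form a vector space. The sums of their
squares form a face of the cone of nonnegative forms on $S$, which is closed.
The cone $\Sigma_k(S)$ is the sum of these finitely many faces. In a convergent
sequence of such sums, every summand is bounded because all summands are
nonnegative. Passing to a subsequence proves the claim.
\end{proof}

\subsection{Layered systems}\label{subsec:types}
A system is a \emph{direct sum} of subsystems if these partition its variables,
its rows, and its edges, with each row and edge involving only variables of its
own subsystem. The \emph{primal graph} of $(A,G)$ is obtained from $G$ by making
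the support of every row of $A$ a clique. We define types recursively.
\begin{enumerate}[label=\emph{(\roman*)},leftmargin=*]
\item A system has \emph{type $(w)$} if its primal graph has treewidth at most
$w$.
\item For $t\geq1$, a system has \emph{type $(w;m_1,\ldots,m_t)$} if it is a
direct sum of systems, each of which has type $(w;m_1,\ldots,m_{t-1})$ after at
most $m_t$ of its rows are deleted.
\end{enumerate}
To each type we attach the number
\begin{equation}\label{eq:K}
K:=(w+1)\prod_{i=1}^t(m_i+1).
\end{equation}
For example, $m$ arbitrary rows and a graph of treewidth $w$ give type $(w;m)$.
If $G$ is edgeless, then blocks of $s$ rows on disjoint sets of variables,
joined by $r$ arbitrary rows, give type $(0;s,r)$. Neither the number of blocks
nor the number of variables in a block is restricted.

\section{Completeness of partial facial reduction at bounded width}
\label{sec:upper}

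This section proves that $\kappa(L)\leq K$. The proof is an induction over the
layers. A form that is nonnegative on $\ker(A)$ may become indefinite when rows
are deleted, so the induction has to treat indefinite forms. We first introduce
the property that it carries and then apply it to facial reduction.

\subsection{Sparse splittings of indefinite forms}

The basic step subtracts a form of low rank from a sum of sparse squares. It
uses the Cauchy--Binet identity familiar from volume sampling
\cite{deshpande2006matrix}. For $k=1$, its dual is closely related to the
eigenvalue constraints on locally PSD matrices in
\cite{blekherman2022hyperbolic}.

\begin{lem}[Subtracting a form of low rank]\label{lem:subtract}
Let $\sigma\in\Sigma_k(N)$, and let $\rho$ be a form on $N$ of rank at most $r$
with $0\leq\rho\leq\sigma$. Then $\sigma-\rho\in\Sigma_{k(r+1)}(N)$.
\end{lem}
\begin{proof}
Write $\sigma(x)=\|g(x)\|^2$, where $g:N\to\R^p$ has $k$-sparse components.
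Adding zero components, we may assume $p>r$. Write $\rho(x)=\|h(x)\|^2$ with
$h:N\to\R^r$ linear. Since $\rho\leq\sigma$, the map $g(x)\mapsto h(x)$ is a
well-defined contraction on $g(N)$. Extend it by zero on $g(N)^\perp$ to a
matrix $C\in\R^{r\times p}$. Then
\[
\sigma(x)-\rho(x)=y^T(I-C^TC)y,\qquad y:=g(x).
\]
Let $\theta_1\geq\cdots\geq\theta_r$ be the $r$ largest eigenvalues of $C^TC$.
They lie in $[0,1]$, and the others are zero. Fix corresponding orthonormal
eigenvectors, and let $U_s$ have the first $s$ of them as columns. With
$\theta_0:=1$ and $\theta_{r+1}:=0$,
\[
I-C^TC=\sum_{s=0}^r(\theta_s-\theta_{s+1})(I-U_sU_s^T),
\]
and all coefficients are nonnegative. A Schur complement and the Cauchy--Binet
formula give
\[
y^T(I-U_sU_s^T)y
=\det\bigl((U_s\ \ y)^T(U_s\ \ y)\bigr)
=\sum_{|J|=s+1}\det\bigl((U_s\ \ y)_J\bigr)^2,
\]
where the subscript selects the rows in $J$. Each determinant on the right is a
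linear combination of $s+1\leq r+1$ components of $g(x)$. It is therefore
$k(r+1)$-sparse.
\end{proof}

We call a quadratic form $q$ on a subspace $N$ \emph{$k$-split} if
\begin{equation}\label{eq:split}
q=\sigma-\rho,\qquad \sigma\in\Sigma_k(N),\qquad \rho\geq0,\qquad
\rank(\rho)\leq\nu(q).
\end{equation}
The negative part may be dense, but its rank must be as small as possible. In
particular, a nonnegative $k$-split form belongs to $\Sigma_k(N)$. The next two
lemmas follow this property when the subspace shrinks or grows.

\begin{lem}[Imposing equations]\label{lem:rows}
Let $q$ be $k$-split on $N$, and let $N'\subseteq N$ have codimension at most
$r$. Then $q|_{N'}$ is $k(r+1)$-split.
\end{lem}
\begin{proof}
Take $\sigma$ and $\rho$ as in \eqref{eq:split}. Two nonnegative forms can be
diagonalized simultaneously, so $N'$ has linear coordinates $z_i$ with
\[
\sigma|_{N'}=\sum_i\sigma_iz_i^2,\qquad \rho|_{N'}=\sum_i\rho_iz_i^2,
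\qquad \sigma_i,\rho_i\geq0.
\]
Let $I:=\{i\mid\rho_i>\sigma_i\}$ and $J:=\{i\mid0<\rho_i\leq\sigma_i\}$. Then
\[
|I|=\nu(q|_{N'})\geq\nu(q)-r,
\qquad
|I|+|J|=\rank(\rho|_{N'})\leq\nu(q).
\]
Hence $|J|\leq r$. Write
\[
q|_{N'}=\Bigl(\sigma|_{N'}-\sum_{i\in J}\rho_iz_i^2\Bigr)-\sum_{i\in I}\rho_iz_i^2.
\]
The bracket lies in $\Sigma_{k(r+1)}(N')$ by \Cref{lem:subtract}, and the last
sum has rank $\nu(q|_{N'})$.
\end{proof}

\begin{lem}[Restoring the constant term]\label{lem:constant}
Let $q$ be a form on a subspace $S\subseteq\R^{n+1}$, and let
$N:=\{x\in S\mid x_0=0\}$. If $q|_N$ is nondegenerate and $k$-split, then $q$ is
$k$-split.
\end{lem}
\begin{proof}
We may assume $S\neq N$. By nondegeneracy there is $v\in S$ with $v_0=1$ that is
$q$-orthogonal to $N$. For $x\in S$ we have $x-x_0v\in N$ and
\[
q(x)=q(x-x_0v)+q(v)x_0^2.
\]
Substitute $x-x_0v$ into a splitting of $q|_N$. A $k$-sparse form $g$ becomes
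$g-g(v)x_0$, which is still $k$-sparse. If $q(v)\geq0$, add $q(v)x_0^2$ to the
positive part. Otherwise $\nu(q)=\nu(q|_N)+1$, and we add $-q(v)x_0^2$ to the
negative part.
\end{proof}

\begin{prop}[Splitting on a layered system]\label{prop:split}
Let $(A,G)$ have type $(w;m_1,\ldots,m_t)$, and let $q\in\Q(G)$. For all but
finitely many $\varepsilon$, the restriction of $q_\varepsilon$ to $\ker(A)$ is
$K$-split.
\end{prop}
\begin{proof}
We use induction on $t$ and write $N:=\ker(A)$.

Let $t=0$. The primal graph lies in a chordal graph $G'$ whose cliques have at
most $w+1$ vertices. Number the variables in a perfect elimination order of
$G'$. After excluding finitely many $\varepsilon$, the form $q_\varepsilon|_N$
is nondegenerate and the matrix of $q_\varepsilon$ has nonzero leading principal
minors. Consider
\[
q':=q_\varepsilon+M\|Ax\|^2\in\Q(G').
\]
Its leading principal minors are polynomials in $M$ that do not vanish at
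$M=0$, so they are nonzero for large $M$. Let $N'$ be the
$q_\varepsilon$-orthogonal complement of $N$. The decomposition
$\R^n=N\oplus N'$ is also $q'$-orthogonal, and $\|Ax\|^2$ is positive definite
on $N'$. Thus $\nu(q')=\nu(q_\varepsilon|_N)$ for large $M$.

Fix such an $M$. Symmetric Gaussian elimination in a perfect elimination order
creates no fill \cite{vandenberghe2015chordal}. It gives
$q'=\sum_{i=1}^n\delta_ig_i^2$ with linearly independent forms $g_i$, each
supported on a clique of $G'$. By Sylvester's law of inertia, exactly $\nu(q')$
of the $\delta_i$ are negative. Since $q'=q_\varepsilon$ on $N$, restriction to
$N$ gives a $(w+1)$-splitting.

Now let $t\geq1$. In a direct sum, the kernel and the form both decompose along
the summands, and the values of $\nu$ add. Splittings of the summands therefore
add to a splitting of the whole. In each summand, delete at most $m_t$ rows,
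apply the induction hypothesis, and restore the rows by \Cref{lem:rows}. This
multiplies the width by $m_t+1$.
\end{proof}

\subsection{Exposing forms, minimal faces, and completion}

\begin{thm}[Sparse decomposition modulo equations]\label{thm:decomposition}
Let $(A,G)$ have type $(w;m_1,\ldots,m_t)$, and let $b$ be arbitrary. If
$q\in\Q(\widehat G)$ is nonnegative on $S_0$, then $q|_{S_0}\in\Sigma_K(S_0)$.
\end{thm}
\begin{proof}
We have $\{x\in S_0\mid x_0=0\}=\ker(A)$. For $\varepsilon>0$, the form
$q_\varepsilon$ is positive definite on $S_0$. By \Cref{prop:split} and
\Cref{lem:constant}, it is $K$-split on $S_0$ for all but finitely many such
$\varepsilon$, and then it lies in $\Sigma_K(S_0)$. Let $\varepsilon\to0$ and
apply \Cref{lem:closed}.
\end{proof}

This settles the first step. The equations found at that step need not respect
the layers, so the theorem cannot simply be applied again. Its conclusion is
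nevertheless inherited by the exposed subspace.

\begin{thm}[Completeness at width $K$]\label{thm:complete}
Let $L$ be a relaxation over a system of type $(w;m_1,\ldots,m_t)$. Let
$S_0\supseteq S_1\supseteq\cdots$ be any sequence with $S_{i+1}=\ker(q_i)$ and
$q_i\in\E(S_i)$. Then $\E(S_i)\subseteq\Sigma_K(S_i)$ for every $i$.
Consequently, width-$K$ partial FR and full FR produce the same sequence of
faces, and $\kappa(L)\leq K$. The minimal face is $F(S)$, where $S$ is cut out
of $S_0$ by $K$-sparse linear equations.
\end{thm}
\begin{proof}
We show by induction that every $q\in\Q(\widehat G)$ that is nonnegative on
$S_i$ satisfies $q|_{S_i}\in\Sigma_K(S_i)$. By \eqref{eq:pattern}, this gives the
stated inclusion. The case $i=0$ is \Cref{thm:decomposition}.

Let $q\in\Q(\widehat G)$ be nonnegative on $S_{i+1}$, and let $\varepsilon>0$.
By \eqref{eq:pattern} we may regard $q_i$ as a member of $\Q(\widehat G)$. It is
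nonnegative on $S_i$, and $q_\varepsilon$ is positive definite on its kernel
$S_{i+1}$. By compactness of the unit sphere of $S_i$, the form
$q_\varepsilon+Mq_i$ is positive definite on $S_i$ for large $M$. The induction
hypothesis places it in $\Sigma_K(S_i)$. Restricting to $S_{i+1}$, where $q_i$
vanishes, gives $q_\varepsilon|_{S_{i+1}}\in\Sigma_K(S_{i+1})$. Now
\Cref{lem:closed} completes the induction.

For the last assertion, write $q_i=\sum_sg_s^2$ on $S_i$ with $K$-sparse $g_s$.
Then $S_{i+1}$ is the common zero set of the $g_s$ in $S_i$.
\end{proof}

The dual of \Cref{thm:decomposition} is a counterpart of the chordal completion
theorem \cite{grone1984positive} for matrices with a prescribed kernel.

\begin{cor}[Completion with prescribed kernel]\label{cor:completion}
Let $(A,G)$ have type $(w;m_1,\ldots,m_t)$. Suppose that $Y\in\mathbb S^{n+1}$
satisfies $Yu_j=0$ for all $j$, and that its principal submatrix on $I\cup\{0\}$
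is PSD whenever $I\subseteq\{1,\ldots,n\}$ and $|I|\leq K$. Then some
$Y'\succeq0$ satisfies $Y'u_j=0$ for all $j$ and agrees with $Y$ on the diagonal
and on the edges of $\widehat G$.
\end{cor}
\begin{proof}
The projection of $F(S_0)$ onto these entries is a convex cone. It is closed
because the diagonal bounds a PSD matrix. If it misses the projection of $Y$,
separation gives $W$ with $q_W\in\Q(\widehat G)$, $q_W\geq0$ on $S_0$, and
$\langle W,Y\rangle<0$. By \Cref{thm:decomposition},
$q_W(x)=\sum_s(g_s^Tx)^2$ on $S_0$ with $K$-sparse coefficient vectors $g_s$.
Since $\range(Y)\subseteq S_0$, we obtain
$\langle W,Y\rangle=\sum_sg_s^TYg_s\geq0$, a contradiction.
\end{proof}

Thus, in the presence of the equations $Yu_j=0$, PSD constraints on principal
submatrices of order $K+1$ give the full SDP bound for every objective in
$\Q(\widehat G)$.

\begin{remark}[Consequence for polyhedral face identification]
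For $2\leq k\leq n$, Hu, Smith, and Xu \cite[Theorem~3.1]{hu2026polyhedral} use
linear programs of size $n^{O(k)}$ to find a face that contains all lifts of $P$
and lies in every face exposed by a matrix in $L^\perp\cap\FW_k^{n+1}$. They
append the face equations to $L$ and repeat until the face $F(S)$ no longer
changes. Suppose that $L$ includes the equations $Yu_j=0$ and that
$k=K+1\leq n$. Then $F(S)$ is contained in the minimal face of the original
relaxation. Indeed, their subspace is spanned by zeroth columns of matrices in
$L$, so $S\subseteq S_0$. If $S\subseteq S_i$ and $q_i=\sum_s(g_s^Tx)^2$ as in
\Cref{thm:complete}, then $\sum_sg_sg_s^T$ has factor width at most $k$ and is
orthogonal to the final affine subspace. Termination forces
$S\subseteq S_{i+1}$.
\end{remark}

\section{Maximum width with a path of equations}\label{sec:path}

We now construct $m$ equations that require width $m+1$. The variables are
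divided into $m+1$ stages, and each equation joins two consecutive stages. The
relaxation will have only one exposing form on $S_0$, up to scale. An
$m$-sparse linear form must skip a stage, and we will show that squares of such
forms cannot add up to this exposing form.

We begin with the exposing forms of a homogeneous system.

\begin{lem}\label{lem:homogeneous}
Suppose that $b=0$ and that $L$ is defined by (i) and (ii) of
\Cref{ass:relaxation} alone. Then $\E(S_0)$ consists of the forms
$\sum_{i=1}^nd_ix_i^2$ that are nonnegative on $\ker(A)$ and have
$d\in\range(A^T)$.
\end{lem}
\begin{proof}
Only the normalization has a nonzero right-hand side. Hence the forms $q_W$
with $W\in L^\perp$ restrict on $S_0$ to the forms
$\sum_id_ix_i^2-x_0\sum_id_ix_i$, $d\in\R^n$. The coordinate $x_0$ is free on
$S_0$. Such a form is therefore nonnegative exactly when $\sum_id_ix_i=0$ and
$\sum_id_ix_i^2\geq0$ on $\ker(A)$.
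\end{proof}

Fix $m\geq1$ and put $H:=4m^4$. Assign to the stages $j=0,\ldots,m$ the node sets
\[
\Theta_0:=\{H\},\qquad
\Theta_j:=\{-H,0,1\}\quad(0<j<m),\qquad
\Theta_m:=\{-1,0\}.
\]
For each $j$ and $\tau\in\Theta_j$, introduce a set $B_{j,\tau}$ of variables,
called a \emph{cell}. If $j\geq1$ and $\tau\neq0$, the cell is
\emph{replicated} and has $m+1$ variables. Every other cell has one variable.
The set $\mathcal R$ of replicated cells has $2m-1$ members, and the number of
variables is $n=2m(m+1)$.

For $x\in\R^n$, let $\bar x_B$ be the average of $x$ over the cell $B$. Let
\[
p_j(\tau)=\gamma_j+\alpha_j\tau+\beta_j\tau^2
\]
be the polynomial of degree less than $|\Theta_j|$ that takes the value
$\bar x_{B_{j,\tau}}$ at each $\tau\in\Theta_j$. Its coefficients are linear in
$x$, and $\alpha_0=\beta_0=\beta_m=0$. Define $A\in\R^{m\times n}$ by
\begin{equation}\label{eq:path}
(Ax)_j:=p_{j-1}(H)-p_j(H+1),\qquad j=1,\ldots,m.
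\end{equation}
Two rows share variables exactly when they are consecutive. The entries of $A$
are rational, with numerators and denominators bounded by a polynomial in $m$.
Let $P_m:=\{x\in\{0,1\}^n\mid Ax=0\}$, which contains $0$ and $\one$. Let $L_m$
be defined by (i) and (ii) of \Cref{ass:relaxation}, and put $N:=\ker(A)$.

The equations $Ax=0$ determine $\gamma_1,\ldots,\gamma_m$ and impose nothing
else. On $N$ we may therefore prescribe independently $\gamma_0$,
$\alpha_1,\ldots,\alpha_m$, $\beta_1,\ldots,\beta_{m-1}$, and the deviations of
the variables from their cell averages.

\begin{lem}[A single exposing ray]\label{lem:ray}
For $L_m$, the cone $\E(S_0)$ is the ray generated by a form
\begin{equation}\label{eq:qdiag}
q^*(x)=\sum_B\frac{d_B}{|B|}\sum_{i\in B}x_i^2,
\end{equation}
where $d_{B_{0,H}}=1$ and $d_B>0$ for $B\in\mathcal R$. On $N$,
\begin{equation}\label{eq:qsos}
q^*(x)=\sum_{j=1}^{m-1}c_j\beta_j^2+c_m\alpha_m^2
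+\sum_{B\in\mathcal R}\frac{d_B}{m+1}\sum_{i\in B}(x_i-\bar x_B)^2,
\end{equation}
where all $c_j$ are positive and
\begin{equation}\label{eq:cm}
c_m=(H+1)(H+2)\left(\frac{(H+1)(2H+1)}{2H(H-1)}\right)^{m-1}.
\end{equation}
\end{lem}
\begin{proof}
By \Cref{lem:homogeneous}, we must find the vectors $d=A^T\lambda$ for which
$q:=\sum_id_ix_i^2$ is nonnegative on $N$. Such a vector $d$ is constant on
cells. Write $d_B$ for the sum of its entries over $B$. For all $x\in\R^n$,
\[
\sum_Bd_B\bar x_B=\sum_{j=1}^m\lambda_j\bigl(p_{j-1}(H)-p_j(H+1)\bigr).
\]
Put $\lambda_{m+1}:=0$ and compare the two sides stage by stage. We find that
$d_{B_{0,H}}=\lambda_1$ and that, for $j\geq1$, the functional
\[
\mu_j(f):=\sum_{\tau\in\Theta_j}d_{B_{j,\tau}}f(\tau)
-\lambda_{j+1}f(H)+\lambda_jf(H+1)
\]
annihilates all polynomials of degree less than $|\Theta_j|$.

For $x\in N$, the terms containing $\lambda$ in $\sum_{j=1}^m\mu_j(p_j^2)$
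telescope to $\lambda_1p_0(H)^2$. This sum therefore equals
$\sum_Bd_B\bar x_B^2$. Expanding $p_j^2$ gives, on $N$,
\begin{equation}\label{eq:qgeneral}
q=\sum_{j=1}^{m-1}\bigl(2\mu_j(\tau^3)\alpha_j\beta_j+\mu_j(\tau^4)\beta_j^2\bigr)
+\mu_m(\tau^2)\alpha_m^2
+\sum_{B\in\mathcal R}\frac{d_B}{m+1}\sum_{i\in B}(x_i-\bar x_B)^2.
\end{equation}
For $j<m$, the free coordinate $\alpha_j$ occurs only linearly. Nonnegativity
thus forces $\mu_j(\tau^3)=0$.

A combination of evaluations at $r+1$ distinct points that annihilates all
polynomials of degree less than $r$ is a multiple of the divided difference
\[
f\mapsto\sum_\tau\frac{f(\tau)}{\prod_{\tau'\neq\tau}(\tau-\tau')}.
\]
This functional takes the value one on $\tau^r$. Its weights alternate in sign,
and the weight at the largest point is positive. For $j<m$, it follows that
$\mu_j$ is some $c_j$ times the divided difference at $-H<0<1<H<H+1$. Likewise,
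$\mu_m$ is some $c_m$ times the divided difference at $-1<0<H+1$. The weights at
$H$ and $H+1$ give
\begin{equation}\label{eq:lambda}
\lambda_j=\frac{c_j}{H(H+1)(2H+1)},\quad
\lambda_{j+1}=\frac{c_j}{2H^2(H-1)}\quad(j<m),\qquad
\lambda_m=\frac{c_m}{(H+1)(H+2)}.
\end{equation}
Hence $\lambda_1$ determines $\lambda$ linearly.

Conversely, define $\lambda$ and $c$ by \eqref{eq:lambda} and $\lambda_1=1$. Then
all $c_j$ are positive and \eqref{eq:cm} holds. The difference between $\mu_j$
and $c_j$ times the divided difference is supported on $\Theta_j$ and
annihilates the polynomials of degree less than $|\Theta_j|$, so it is zero. The
alternating signs give $d_B>0$ for $B\in\mathcal R$, and \eqref{eq:qgeneral}
becomes \eqref{eq:qsos}. This form is nonnegative and nonzero, so it generates
$\E(S_0)$.
\end{proof}

\begin{lem}[Minimal face]\label{lem:minimal}
The minimal face for $L_m$ is $F(S)$ with
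$S=\{x\in\R^{n+1}\mid x_1=\cdots=x_n\}$.
\end{lem}
\begin{proof}
Write a feasible matrix as $Y=\sum_rv^r(v^r)^T$, and let $p_j^r$ be the
polynomials associated with $v^r$. Every $v^r$ lies in $\ker(q^*)$. By
\eqref{eq:qsos}, it is constant on cells, each $p_j^r$ has degree at most one,
and $p_m^r$ is constant. For $0<j<m$, the polynomial
$\sum_r\bigl((p_j^r)^2-v_0^r\,p_j^r\bigr)$ has degree at most two. By the arrow
constraints it vanishes at the three points of $\Theta_j$. Its quadratic
coefficient, the sum of the squared slopes of the $p_j^r$, is therefore zero.
Thus all $p_j^r$ are constant, and the equations give $v^r\in S$. Conversely,
the average of the lifts of $0$ and $\one$ is feasible and has range $S$.
\end{proof}

\begin{thm}[A path requires the maximum width]\label{thm:path}
For $L_m$ we have $\E(S_0)\cap\Sigma_m(S_0)=\{0\}$. Hence width-$m$ partial FR
makes no step, and $\kappa(L_m)=m+1$.
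\end{thm}
\begin{proof}
Suppose otherwise. By \Cref{lem:ray}, after setting $x_0=0$ we have
\begin{equation}\label{eq:assumed}
q^*=\sum_sg_s^2\quad\text{on }N
\end{equation}
with $m$-sparse linear forms $g_s$. We evaluate both sides at a vector on which
almost all of $q^*$ comes from stage $0$.

\emph{The test vector.}
Let $\xi$ be constant on cells, with polynomials
\[
p_0=1,\qquad p_j(\tau)=\frac{H^{j-1}}{(H+1)^j}\,\tau\quad(j=1,\ldots,m).
\]
Then $\xi\in N$, and in stages $1,\ldots,m$ the vector $\xi$ vanishes outside the
replicated cells. By \eqref{eq:qdiag},
\[
q^*(\xi)=1+\eta,\qquad \eta:=\sum_{B\in\mathcal R}d_B\bar\xi_B^{\,2}\geq0.
\]
On the other hand, \eqref{eq:qsos} and \eqref{eq:cm} give
\[
q^*(\xi)=c_m\frac{H^{2m-2}}{(H+1)^{2m}}
=\frac{H+2}{H+1}\left(\frac{H(2H+1)}{2(H^2-1)}\right)^{m-1}
\leq\Bigl(1+\frac1H\Bigr)^m\leq1+\frac{2m}{H}.
\]
The first inequality uses $H^2-2H-2\geq0$, and the second uses $H\geq m$.
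Therefore
\begin{equation}\label{eq:eta}
\eta\leq\frac1{2m^3}.
\end{equation}

\emph{A bound on the coefficients.}
Fix $B\in\mathcal R$, and let $Z_B$ be the space of vectors supported on $B$ with
sum zero. It has dimension $m$ and lies in $N$. On $Z_B$ we have
$q^*=d_B\|x\|^2/(m+1)$, whose trace is $md_B/(m+1)$. Let $a\in\R^B$ list the
coefficients of $g_s$ on $B$. At most $m$ of them are nonzero, so
$\|a\|^2\geq g_s(\one_B)^2/m$. The trace of $g_s^2$ on $Z_B$ is thus
\[
\|a\|^2-\frac{g_s(\one_B)^2}{m+1}\geq\frac{g_s(\one_B)^2}{m(m+1)}.
\]
Taking traces on $Z_B$ in \eqref{eq:assumed} yields
\begin{equation}\label{eq:budget}
\sum_sg_s(\one_B)^2\leq m^2d_B.
\end{equation}

\emph{The skipped stage.}
Fix $s$. There are $m+1$ stages, so $g_s$ contains no variable of some stage $j$.
We claim that
\begin{equation}\label{eq:tail}
g_s(\xi)=\sum_{B\in\mathcal R_{>j}}g_s(\one_B)\,\bar\xi_B,
\end{equation}
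where $\mathcal R_{>j}$ is the set of replicated cells in the stages after $j$.
This is clear if $j=0$. If $j\geq1$, let $\theta$ be the value $p_{j-1}(H)$ for
$\xi$. Let $z$ be constant on cells, equal to $\xi$ before stage $j$, and zero
after stage $j$. In stage $j$, give $z$ the polynomial $\theta(\tau-H)$ if $j<m$,
and the constant polynomial $\theta$ if $j=m$. Then $z\in N$ by
\eqref{eq:path}, and $q^*(z)=0$ by \eqref{eq:qsos}. Hence $g_s(z)=0$ and
$g_s(\xi)=g_s(\xi-z)$. The vector $\xi-z$ vanishes before stage $j$ and equals
$\xi$ after it, which proves \eqref{eq:tail}.

\emph{The contradiction.}
By \eqref{eq:tail} and the Cauchy--Schwarz inequality,
\[
g_s(\xi)^2\leq\eta\sum_{B\in\mathcal R}\frac{g_s(\one_B)^2}{d_B}.
\]
Summing over $s$ and using \eqref{eq:eta} and \eqref{eq:budget}, we get
\[
1\leq q^*(\xi)\leq\eta\,(2m-1)\,m^2\leq\frac{2m-1}{2m}<1.
\]
This proves the first assertion. Since $\E(S_0)\neq\{0\}$, the face $F(S_0)$ is
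not minimal, so $\kappa(L_m)>m$. The system has type $(0;m)$, and
\Cref{thm:complete} gives $\kappa(L_m)\leq m+1$.
\end{proof}

\begin{remark}[Simple faces with no simple certificate]
The face in \Cref{lem:minimal} consists of one group of equal variables. It has
exactly the shape that Hu and Xu \cite{hu2026face} established for the terminal
faces at factor width two. Certifying it nevertheless takes width
$m+1>\sqrt{n/2}$, although every variable occurs in at most two equations. The
long reduction sequence in \cite{hu2026face} collapses when redundant lifted
equations are added. Here the equations $Yu_j=0$ do not help, because the search
already works modulo them.
\end{remark}

\section{Exact widths and a treedepth dichotomy}\label{sec:exact}

A path can be cut into layers of any prescribed sizes. For this reason the
single family $L_m$, with each variable expanded into a clique, is extremal for
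every type.

\begin{thm}[Exact width of a type]\label{thm:exact}
Let $w\geq0$, $t\geq1$, and $m_1,\ldots,m_t\geq1$. The largest reduction width of
a relaxation over a system of type $(w;m_1,\ldots,m_t)$ is
\[
K=(w+1)\prod_{i=1}^t(m_i+1).
\]
It is attained by a relaxation on which width-$(K-1)$ partial FR makes no step.
\end{thm}
\begin{proof}
The upper bound is \Cref{thm:complete}. For the lower bound, define $m$ by
$m+1=\prod_i(m_i+1)$. In the equations of $L_m$, replace each $x_i$ by a sum of
$w+1$ binary variables, and require that at most one of them be nonzero:
\[
x_i=\phi(y)_i:=\sum_{a=0}^wy_{i,a},\qquad y_{i,a}\,y_{i,a'}=0\quad(a\neq a').
\]
Extend $\phi$ by the identity on the homogenizing coordinate. Let $P'$ be the
resulting binary set. Let $L'$ be its relaxation, with the linearized products
as the constraints in (iii). The graph $G$ is a disjoint union of cliques of
size $w+1$, and the initial subspace is $S_0'=\phi^{-1}(S_0)$.

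We first check the type. Every edge of $G$ lies within a stage, and there is one
row for each pair of consecutive stages. Delete the $m_t$ rows whose indices are
multiples of $(m+1)/(m_t+1)$. What remains is a direct sum of systems of the same
shape, each with $\prod_{i<t}(m_i+1)$ stages. A single stage has no rows and has
type $(w)$. By induction on $t$, the system has type $(w;m_1,\ldots,m_t)$.

Substituting $x=\phi(y)$ turns $x_i^2-x_0x_i$ into a sum of arrow forms and
products $y_{i,a}y_{i,a'}$. Hence $q^*\circ\phi$ is a nonzero exposing form for
$L'$, and $F(S_0')$ is not minimal.

Now let $q=\sum_sg_s^2$ be an exposing form on $S_0'$ with $(K-1)$-sparse $g_s$.
Each $g_s$ vanishes at $\binom1y$ for every $y\in P'$. Since $\one\in P_m$, the
set $P'$ contains every binary vector with exactly one entry equal to one in each
clique. Comparing two such vectors that differ in one clique shows that the
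coefficients of $g_s$ are constant on cliques. Thus $g_s=h_s\circ\phi$, and
$h_s$ is $m$-sparse because $K-1<(w+1)(m+1)$.

Substitute $y_{i,0}=x_i$ and $y_{i,a}=0$ for $a\geq1$. This maps $S_0$ into
$S_0'$, annihilates the products, and sends each arrow form to an arrow form or
to zero. So $\sum_sh_s^2$ is an exposing form for $L_m$ on $S_0$. By
\Cref{thm:path} it vanishes there, and hence $q=0$ on $S_0'$.
\end{proof}

The form $q^*\circ\phi$ also shows that $K$ cannot be lowered in
\Cref{thm:decomposition}. Separating it from the closed cone
$\Sigma_{K-1}(S_0')$ gives a matrix that satisfies the hypotheses of
\Cref{cor:completion} with $K-1$ in place of $K$ and has no completion.

We next consider arbitrary patterns of overlap among the equations. The
\emph{equation graph} of $A$, known in integer programming as the dual graph,
has the rows of $A$ as vertices. Two rows are adjacent if their supports meet.
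For a nonempty graph $\Gamma$, let $\kappa(\Gamma)$ be the supremum of
$\kappa(L)$ over all relaxations with edgeless $G$ whose equation graph is
isomorphic to a subgraph of $\Gamma$. Let $\ell(\Gamma)$ be the number of
vertices on a longest path of $\Gamma$.

The \emph{treedepth} $\td(\Gamma)$ is zero for the empty graph and is the maximum
over the components for a disconnected graph. For a connected graph it equals
$1+\min_v\td(\Gamma-v)$. It is monotone under subgraphs, it is at most
$\ell(\Gamma)$, and it equals $t$ for the path on $2^t-1$ vertices
\cite[Chapter~6]{nesetril2012sparsity}.

\begin{cor}[Treedepth dichotomy]\label{cor:dichotomy}
Every nonempty graph $\Gamma$ satisfies
\[
\td(\Gamma)+1\leq\ell(\Gamma)+1\leq\kappa(\Gamma)\leq2^{\td(\Gamma)}.
\]
Hence $\kappa$ is bounded on a class of graphs if and only if treedepth is
bounded on that class. Its largest value at treedepth $t$ is $2^t$.
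\end{cor}
\begin{proof}
\Cref{thm:path} with $m=\ell(\Gamma)$ gives the lower bound. When $G$ is
edgeless, the system is a direct sum over the components of its equation graph,
with one more summand for the variables in no row. In each component, deleting a
suitable row lowers the treedepth. By induction, treedepth at most $t$ implies
type $(0;1,\ldots,1)$ with $t$ ones, and \Cref{thm:complete} gives the upper
bound. For the path on $2^t-1$ vertices, the last two inequalities are
equalities.
\end{proof}

Finally, the path family has quadratically many variables. Without a
restriction on the pattern, we can determine the worst case for each number of
variables. The example is a variant of the Vandermonde construction in
\cite[Section~4]{hu2026sharp}.

\begin{prop}[Rank and number of variables]\label{prop:rank}
If $G$ is edgeless and $A$ has rank $m$, then
\[
\kappa(L)\leq\min\{m+1,\,n-m\}\leq\lceil n/2\rceil.
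\]
The first bound is attained whenever $1\leq m\leq n-2$.
\end{prop}
\begin{proof}
Deleting dependent rows changes neither $S_0$ nor the exposing forms, so
\Cref{thm:complete} gives $\kappa(L)\leq m+1$. On $S_0$, every linear form can be
written in terms of $x_0$ and $n-m$ nonbasic variables. Hence
$\kappa(L)\leq n-m$.

For attainment, put $s:=\min\{m,n-m-1\}\geq1$ and $b:=0$. Choose $A$ so that
$\ker(A)$ consists of the following vectors. The first $2s+1$ entries are
$p(1),\ldots,p(2s+1)$ for a polynomial $p$ of degree at most $s$, the next $m-s$
entries are zero, and the rest are free. This space has dimension $n-m$. Let $L$
be defined by (i) and (ii).

By \Cref{lem:homogeneous}, the exposing forms on $S_0$ are the nonnegative forms
$\mu(p^2)$, where $\mu(f)=\sum_{i\leq2s+1}d_if(i)$ annihilates the polynomials of
degree at most $s$. Suppose that $\mu$ annihilates those of degree at most
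$s+j-1$, where $1\leq j<s$. Then $\mu(\tau^{2j})=0$, so $\tau^j$ lies in the
kernel of the form and $\mu(\tau^{s+j})=0$. Thus $\mu$ annihilates all
polynomials of degree less than $2s$. Every exposing form is therefore a multiple
of the square of the coefficient of $\tau^s$ in $p$. The divided difference at
$1,\ldots,2s+1$ shows that the positive multiples occur.

If this square belonged to $\Sigma_s(S_0)$, some $s$-sparse form $g$ would agree
on $\ker(A)$ with the coefficient of $\tau^s$. Set the free entries to zero, and
take $p$ monic of degree $s$ with a root at each index $i\leq2s+1$ used by $g$.
Then $g$ vanishes while the coefficient is one. Hence $\kappa(L)\geq s+1$.
\end{proof}

\paragraph{Comparison with singularity degree.}
For the relaxations defined by (i) and $Yu_j=0$, the worst-case singularity
degree at rank $0<m<n$ is $\min\{m,n-m\}$ \cite{hu2026sharp}. This nearly agrees
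with \Cref{prop:rank}, but a short reduction sequence does not imply a small
width. For $L_m$, the argument of \Cref{lem:minimal} exhibits
$\sum_{0<j<m}\alpha_j^2$ as a combination of arrow forms on $\ker(q^*)$. Full FR
therefore passes from $F(S_0)$ to the minimal face in at most two steps for
every $m$, whereas $\kappa(L_m)=m+1$.

\section{Conclusion}

Once the stated equations of a binary program have been imposed, their density
alone no longer obstructs partial FR. For a system of type
$(w;m_1,\ldots,m_t)$, squares of affine forms in $(w+1)\prod_i(m_i+1)$ variables
supply every exposing form at every step, and no smaller number suffices in
general. The minimal face then has a sparse description relative to the stated
equations, and principal submatrices of bounded order give the full SDP bound.
These statements concern the strength of the search. We do not claim that
enumerating all supports of this size is faster than solving the unrestricted
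auxiliary SDP.

For linearly constrained programs, the obstruction that remains is a long path
of overlapping equations. A path of $m$ equations can require as much width as
any $m$ equations, even when the minimal face only identifies variables, and
excluding long paths bounds the width. The value of $\kappa(\Gamma)$ for an
individual graph is determined here when $\Gamma$ has a Hamiltonian path, in
which case it exceeds the number of vertices by one. Locating it between the
bounds of \Cref{cor:dichotomy} for every graph remains open.

\end{document}
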